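# Repeated Delegated Choice: Square-Root Regret Against Every Eligible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the repeated delegated choice problem of Hajiaghayi, Mahdavi, Rezaei and Shin (AAAI 2024), a principal announces an eligible set in each of $T$ rounds and sees only the solution that a self-interested agent proposes. For stochastic utilities, their main theorem gives regret $O(\sqrt{T\log T})$ under curvature and Lipschitz assumptions, and its proof compares only with the best threshold. We compete with the best of all eligible sets. For $K$ independent solutions with arbitrary unknown distributions we obtain regret $\widetilde O(K^{3/2}\sqrt T)$. A strategic agent adds a term nearly linear in his discount horizon $T_\gamma$. The exponent of $T$ is optimal, and without independence the regret is linear even under all of their assumptions. With their assumptions and the threshold benchmark, we sharpen their bound to $O(\sqrt T)$. For deterministic utilities we show that the minimax regret is $\Theta(T_\gamma+\log\log\min(K,T))$.

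## 1 Introduction

A decision maker who cannot inspect her options often lets a better informed party choose within limits that she sets. In the delegated choice model (Armstrong and Vickers, 2010; Kleinberg and Kleinberg, 2018), the principal announces which solutions she will accept, and the agent proposes the acceptable one that he likes most.

Consider a firm that books freight through a broker. Every day several carriers quote a service quality and a commission, and the broker forwards one quote. The firm could simply demand a minimum quality. It can often do better by being stricter with high-commission quotes, because those crowd out all the others. To tune such a rule it must learn about quotes that it never gets to see.

Hajiaghayi, Mahdavi, Rezaei and Shin (2024), henceforth HMRS, introduced this learning problem. They define regret against the best eligible set. Their stochastic algorithms and proofs, however, consider only thresholds on the principal's utility, and this restriction can cost a constant per round.

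For example, take three solutions whose utilities to the principal and the agent are $(\frac12,1)$, $(\xi,\frac23)$ and $(\frac12,\frac13)$, where $\xi$ is a fair bit. No threshold earns more than $\frac12$. Accepting only $(1,\frac23)$ and $(\frac12,\frac13)$ earns $\frac34$. We ask whether the best eligible set itself can be learned at the rate $\sqrt T$.

| Setting | Benchmark | HMRS | This paper |
|---|---|---|---|
| Stochastic, independent solutions | all sets | none | $\widetilde O(K^{3/2}\sqrt T)+O(D\log\log T)$ |
| Stochastic, assumptions of HMRS | thresholds | $O(\sqrt{T\log T}+D\log T)$ | $O(\sqrt T+D)$ |
| Deterministic, myopic | all sets | $O(\min(K,\log\log T))$ | $\Theta(\log\log\min(K,T))$ |
| Deterministic, strategic | all sets | $O(T_\gamma\log\frac{T_\gamma}{y_{\min}}+\log T)$ | $\Theta(T_\gamma+\log\log\min(K,T))$ |

*Table 1. Here $y_{\min}$ is a lower bound on the agent's utility. The delay $D$ is zero for a myopic agent and $T_\gamma$ times a logarithm for a strategic one.*

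**Our contributions.** The main result is the first row of Table 1 (Theorems 4.1 and 4.2). It needs no curvature, Lipschitz condition, density or finite support. It assumes that different solutions are independent, and it lets eligibility depend on which solution is proposed. Dropping either feature makes the regret linear (Theorem 4.3). Against a strategic agent we also break his ties by discarding proposals with probability at most $2/T$.

Since independence is not among the assumptions of HMRS, we also improve their main theorem under its own hypotheses (Theorem 4.4). In the deterministic setting, one mechanism gives matching bounds and removes the dependence on $y_{\min}$ altogether (Theorem 3.1). All proofs are in the appendices.

### 1.1 Related Works

**Delegation.** Kleinberg and Kleinberg (2018) and Khodabakhsh et al. (2024) study simple rules for known distributions. Independent solutions and rules that see a solution's identity are standard in this literature; see, for example, Abdi et al. (2026). We know of no improvement to the regret bounds of HMRS.

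**Learning in stochastic optimization.** Square-root regret is known for prophet inequalities and related problems (Gatmiry et al., 2024; Agarwal et al., 2024). Closest in method are Wang (2026), who explores through near-optimal policies, and Harada et al. (2026), who integrate interval estimates over level sets. We use both ideas. Their theorems do not apply here, because their policies see and react to rejected values. Recovering independent distributions from the winner alone goes back to Kaplan and Meier (1958), and was used for auctions by Blum et al. (2015). Our choice of exploration policies adapts the minimax argument of Dudík et al. (2011).

**Strategic agents.** For repeated pricing, Kleinberg and Leighton (2003) prove the rate $\log\log T$, and Amin et al. (2013) prove the lower bound $T_\gamma$. We borrow delays from Haghtalab et al. (2022) and penalty rounds from Mohri and Muñoz Medina (2014) and Drutsa (2017). Zuo (2026) obtains $O(T_\gamma)$ pricing regret with menus whose distortion shrinks over time, as our penalties do. Tilting near-ties toward the principal is familiar from contract design (Dütting et al., 2021).

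## 2 Problem Setup

The agent has solutions with *labels* $a\in[K]$. In each round, solution $a$ has utilities $(X_a,Y_a)\in[0,1]^2$ for the principal and the agent. Rounds are i.i.d., and only the agent sees the utilities. We call $(a,X_a,Y_a)$ a *point*. The solutions are *independent* if the $K$ pairs are independent. The two utilities within a pair may be arbitrarily dependent.

**Mechanisms.** The principal commits to a single-proposal mechanism. In each round she announces a Borel set $E\subseteq[K]\times[0,1]^2$, and the agent proposes at most one point, which she observes. She accepts it if it lies in $E$. If nothing is accepted, both get zero. A set is *label-free* if membership depends only on $(x,y)$. The threshold sets are $E_\tau=\{x\ge\tau\}$ and $E_\tau^>=\{x>\tau\}$.

**Agents.** A *myopic* agent proposes the eligible point with the largest $y$. He breaks ties toward larger $x$ and then by label. A *$\gamma$-discounting* agent maximizes his expected discounted utility for some discount factor in $[0,\gamma]$, where factor $0$ means myopic. The principal knows only $\gamma<1$. Put $T_\gamma=1/(1-\gamma)$.

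**Regret.** Let $V(E)$ be the principal's expected utility in one round against a myopic agent, and let $\mathrm{OPT}=\sup_EV(E)$. Then
$$\mathrm{Reg}(T)=T\cdot\mathrm{OPT}-\mathbb E[\text{principal's total utility}].$$
The benchmark defined by HMRS is the supremum $\mathrm{OPT}_0\le\mathrm{OPT}$ over label-free sets. Our lower bounds hold against $\mathrm{OPT}_0$. We read $\log\log$ as at least $1$, and $\widetilde O$ hides a fixed power of $\log T$.

## 3 Deterministic Setting

With fixed utilities, $\mathrm{OPT}=\max_aX_a$.

**Theorem 3.1.** *Suppose that the utilities are deterministic and all $Y_a>0$. Algorithm 1, which does not know $K$, has*
$$\mathrm{Reg}(T)=O\big(T_\gamma+\log\log\min(K,T)\big)$$
*against every $\gamma$-discounting agent. If $T\ge T_\gamma$, every mechanism has regret of at least this order for some such agent with at most $K$ solutions.*

> **Algorithm 1: Search with shrinking penalties**
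>
> In phase $k$, $\mathrm{Probe}(E)$ announces $E$ for one round.
> - If an eligible $a$ is proposed, the probe *succeeds*. Announce $E_l$ for $D_k=\lceil(k+1)T_\gamma\rceil$ rounds, and then set $l\gets X_a$.
> - Otherwise it *fails*. Announce $\emptyset$ for $P_k=\lceil2^{-k}T_\gamma\rceil$ rounds.
>
> Start with $l=0$ and $w=1$. For $k=1,2,\dots$, while $w>1/T$:
> 1. Let $m=\lceil2/\sqrt w\rceil$. Run $\mathrm{Probe}(E_l^>)$ up to $m$ times. If a probe fails, end the search.
> 2. Repeat $\mathrm{Probe}(E_{l+w/m})$ until it fails. Set $w\gets w/m$.
>
> Announce $E_l$ in all remaining rounds.

The agent's gain from hiding a solution and his loss from a penalty are both proportional to his best utility in $E_l$. That utility cancels, so the principal needs no bound on it.

HMRS state a lower bound of $\Omega(T)$ for $y_{\min}\le e^{-T}$, and derive a bound of $\Omega(dT)$ for $d$-dense instances from it. Their proof assumes that the principal never accepts an inferior solution after seeing a better one. Algorithm 1 does accept it for a while, and Theorem 3.1 shows that those bounds fail for general committed mechanisms.

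## 4 Stochastic Setting

The next two theorems are our main result. In both, the principal knows $K$.

**Theorem 4.1.** *There is a single-proposal mechanism that, for any $K$ independent solutions and a myopic agent, has*
$$\mathrm{Reg}(T)=\widetilde O(K^{3/2}\sqrt T).$$
*The hidden constants do not depend on the distributions.*

**Theorem 4.2.** *Suppose also that all $Y_a>y_{\min}$ for a known $y_{\min}>0$. There is a single-proposal mechanism, modified to discard each eligible proposal with an announced probability of at most $2/T$, that has*
$$\mathrm{Reg}(T)=\widetilde O(K^{3/2}\sqrt T)+O\Big(T_\gamma\log\frac{T_\gamma T}{y_{\min}}\cdot\log\log T\Big)$$
*against every $\gamma$-discounting agent.*

The mechanism, given in Appendix B.4, keeps a set of plausible models. After a short initial stage it plays only eligible sets that are optimal for one of them.

There are exponentially many candidates even after discretization, so they cannot be treated as bandit arms. Instead we expand the value of a candidate around the model for which it is optimal. Optimality makes the linear term an average of errors on rectangles, with only logarithmic total weight. The probability of the eligible set itself is much harder to estimate, but its error enters only quadratically. Accuracy about $T^{-1/4}$ is therefore enough for it.

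The estimates come from a restart procedure. It turns observed proposals into exact samples of one solution while the other solutions remain eligible.

To compare with HMRS, let $f(\tau)=V(E_\tau)$. They use their curvature assumption in the form
$$c_1(\tau-\tau^*)^2\le f(\tau^*)-f(\tau)\le c_2(\tau-\tau^*)^2\quad\text{for all }\tau\in[0,1],\tag{4.1}$$
with constants $c_1,c_2>0$. For a strategic agent they also assume
$$Y_a>y_{\min},\qquad L_1|X_a-X_b|\le|Y_a-Y_b|\quad\text{for all }a,b.\tag{4.2}$$

**Theorem 4.3.** *Let $K=2$ and let the agent be myopic. The worst-case regret against $\mathrm{OPT}_0$ is*

1. *$\Omega(\sqrt T)$ for independent solutions;*
2. *$\Omega(T)$ for correlated solutions, even under (4.1) and (4.2);*
3. *$\Omega(T)$ for independent solutions if all announced sets are label-free.*

By part 2, the stochastic theorems of HMRS must be read as bounds against the best threshold. In that form we strengthen them as follows.

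**Theorem 4.4.** *Under (4.1), with arbitrary correlation, a threshold mechanism has regret $O(\sqrt T)$ against $f(\tau^*)$ when the agent is myopic. Under (4.1) and (4.2), a threshold mechanism has regret*
$$O\Big(\sqrt T+T_\gamma\log\big(2T_\gamma\max(T/L_1,\,1/y_{\min})\big)\Big)$$
*against $f(\tau^*)$ when the agent is $\gamma$-discounting. The constants depend only on $c_1,c_2$, which the mechanisms need not know.*

## 5 Conclusion

With independent solutions, a principal who sees one proposal per round can learn the best eligible set at the rate $\sqrt T$, up to logarithms and without regularity assumptions. Two questions remain open. We do not know whether any polynomial dependence on $K$ is necessary. Our main mechanism also searches over a large family of models, and we do not know a computationally efficient version.

## A Proof of Theorem 3.1

**Incentives.** We claim that the agent proposes an eligible solution whenever he has one. Only his action in the first round of a probe affects the future, so consider such a round.

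Let $\beta\le\gamma$ be his discount factor and let $y=\max\{Y_a:X_a\ge l\}$. Every later eligible set is contained in $E_l$. Failing the probe therefore earns at most $y\beta^{P_k+1}/(1-\beta)$. Succeeding earns more than $y\beta(1-\beta^{D_k})/(1-\beta)$. Succeeding is strictly better because
$$\beta^{P_k}+\beta^{D_k}\le e^{-2^{-k}}+e^{-(k+1)}\le(1-2^{-k-1})+2^{-k-1}=1.$$
If fewer than $D_k$ rounds remain, succeeding earns a positive amount now and the maximum $y$ in every later round. It is again strictly better.

**Upper bound.** Let $w_k,m_k$ be the values in phase $k$. By the claim, $l\le\mathrm{OPT}\le l+w_k$ throughout the phase, and a failure in step 1 certifies $l=\mathrm{OPT}$. The phase has at most $2m_k$ successes and at most one failure. Its regret is at most
$$2m_k(1+D_k)w_k+1+P_k=O\big(kT_\gamma\sqrt{w_k}+2^{-k}T_\gamma+1\big).$$
Since $w_k\le2^{1-k}$, the terms containing $T_\gamma$ sum to $O(T_\gamma)$.

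Moreover $w_2=\frac12$ and $w_{k+1}\le w_k^{3/2}$. The search ends when $w_k\le1/T$. It also ends when $m_k>K$, because every success reveals a new solution. So there are $O(\log\log\min(K,T))$ phases. The remaining rounds cost at most $1$ in total.

**Lower bound.** Kleinberg and Leighton (2003) show that every randomized pricing strategy has expected regret $\Omega(\log\log n)$ over $n$ rounds against a truthful buyer whose fixed value $v$ is uniform on $[0,1]$.

Take $n=\min(K,T)$ and $z_j=(j,\frac{j-1}n,\frac1j)$ for $j\in[n]$. Give a myopic agent the points with $\frac{j-1}n\le v$. Announcing $E$ has the same outcome as posting the price $\frac{j-1}n$ for the least $j$ with $z_j\in E$. If there is no such $j$, it earns nothing. Since $\mathrm{OPT}\ge v-1/n$, the regret is $\Omega(\log\log n)-1$.

For the other term we follow Amin et al. (2013). Let the discount factor be $\gamma$, and put $G=\sum_{t\le T}\gamma^{t-1}=\Omega(T_\gamma)$. Suppose the regret is at most $R$ on both instances $\{(\frac12,1)\}$ and $\{(\frac12,1),(1,\frac14)\}$.

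In the first instance at most $2R$ rounds have no acceptance, in expectation, so the agent earns at least $G-2R$. In the second, $(\frac12,1)$ is accepted at most $2R$ times in expectation, so he earns at most $G/4+2R$. The second agent can imitate the first. Hence $R\ge3G/16$. ∎

## B Proof of Theorem 4.1

Assume $T\ge\max(2,K)$ and put $L=\log_2(2T)$. We write $f\lesssim g$ if $f\le CL^Cg$ for an absolute constant $C$. Let $\Lambda=\lceil C_0L^{C_0}\rceil$, where the absolute constant $C_0$ is chosen last. The symbol $\lesssim$ never hides $\Lambda$. Set
$$M=\lceil\sqrt{T/K}\rceil,\qquad B=\Lambda KM,\qquad\theta_*=\Lambda K/M.$$
We may assume $B\le T$ and $\theta_*\le1$, since otherwise $T\le2\Lambda K^{3/2}\sqrt T$.

"With high probability" means with conditional probability at least $1-T^{-c}$ given the past, for a large constant $c$. We use polynomially many such events, so their failures cost $O(1)$ regret. If a step of the mechanism cannot be carried out, it plays arbitrarily from then on.

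Call a point *earlier* than another if the agent ranks it higher. We use only that this ranking is a known total order, lexicographic in finitely many Borel functions.

### B.1 A finite instance

For each label $a$, make only that label eligible for $M$ rounds. This splits the points of label $a$ into at most $2M+1$ *cells*: the observed points, and the *gaps* before, between and after them.

Give each cell a *location* in the ranking. An observed point is its own location. A gap is located just before the observed point that follows it. The last gaps are located after all points, in order of label. Number the cells of all labels $1,\dots,n$ by location, and let $a(i)$ be the label of cell $i$.

Round $x$ down to a multiple of $1/T$. A *model* $\nu$ gives each label $a$ a distribution $\nu_a$ on the pairs $(i,x)$ with $a(i)=a$. We drop the subscript when the label is clear. The true distributions induce a model $\mu$.

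A *policy* $\pi$ is a set of pairs $(i,x)$, and it defines an eligible set. Let $V_\nu(\pi)$ be the expected $x$ of the accepted pair with least index, when the labels draw independently from $\nu$. For a model and a policy, define
$$u_i=\sum_{x:(i,x)\in\pi}\nu(i,x),\qquad g_i=\sum_{x:(i,x)\in\pi}x\,\nu(i,x),\qquad S_i^a=1-\sum_{j<i,\ a(j)=a}u_j,$$
$$\sigma_i^a=\prod_{b\ne a}S_i^b,\qquad S_i=\sigma_i^aS_i^a,\qquad Q_i^a=\sum_{j\ge i,\ a(j)\ne a}g_j\prod_{b\notin\{a,a(j)\}}S_j^b .$$
Thus $S_i$ is the probability that nothing is accepted before cell $i$. With label $a$ deleted, this probability is $\sigma_i^a$, and the expected utility collected from cell $i$ onward is $Q_i^a\in[0,\sigma_i^a]$.

Write $\sigma_i,Q_i$ when $a=a(i)$. For every label $a$,
$$V_\nu(\pi)=\sum_i\sigma_ig_i=Q_1^a+\sum_{i:\,a(i)=a}(\sigma_ig_i-Q_iu_i).\tag{B.1}$$
The second form holds because an accepted point of label $a$ replaces whatever the other labels would have supplied after it.

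**Lemma B.1.** *With high probability the following hold.*

*(a) Every gap has true probability $\lesssim1/M$. A final segment of one label's cells with true probability $s$ contains $\lesssim1+Ms$ cells.*

*(b) Every policy has $|V(\pi)-V_\mu(\pi)|\lesssim K/M$. Also $\mathrm{OPT}-\max_\pi V_\mu(\pi)\lesssim K/M$.*

*(c) Fix a policy, a cell $i$ and a set of labels. The true probability that none of these labels has an eligible point before the location of $i$ is at least the product of their $S_i^b$ under $\mu$, minus a term $\lesssim K/M$.*

*Proof.* By the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Section 5.1), with high probability the empirical and true probabilities of all intervals satisfy $|\sqrt{\hat p}-\sqrt p|=O(\sqrt{L/M})$. This gives (a).

For (b), fix any eligible set. Move the labels' points to the locations of their cells, one label at a time, keeping their eligibility and their $x$. A move changes the winner only if the point passes the earliest eligible point of the other labels. Given those labels, this requires the point to lie in one particular gap. So all moves together change the value by $\lesssim K/M$. Rounding changes it by at most $1/T$.

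After these changes, an arbitrary eligible set accepts each pair $(i,x)$ with some probability, independently across labels. Its value is therefore an average of values of policies. This proves (b).

For (c), a point before the location of $i$ lies either in a cell $j<i$ or in one particular gap of its label. Apply (a) and a union bound. ∎

### B.2 The optimal policy of a model

For each model $\nu$, fix an optimal policy $\pi^\nu$ such that
$$\pi^\nu\text{ accepts }(i,x)\text{ if }\sigma_ix>Q_i,\text{ and rejects it if }\sigma_ix<Q_i.\tag{B.2}$$
By (B.1), every optimal policy obeys this rule on pairs of positive probability. We can impose the rule on the other pairs without changing any $\sigma_i$ or $Q_i$.

From now on, unprimed quantities refer to $(\nu,\pi^\nu)$. Primed quantities refer to another model $\nu'$ under the *same* policy $\pi^\nu$. Put
$$\delta=\nu'-\nu,\qquad\Delta_i^a=S_i'^{\,a}-S_i^a,\qquad\rho_i=\sum_a\frac{|\Delta_i^a|}{S_i^a}.$$
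Cell $i$ is *$\theta$-shallow* for $\nu$ if $S_i\ge\theta$. A set of models containing $\mu$ is *$\theta$-reliable* if each member $\nu$, compared with $\nu'=\mu$, has $\rho_i\le\frac14$ at all its $\theta$-shallow cells.

Let $\theta\in[\theta_*,1]$ be a power of two. For a label $a$ and a *level* $\lambda\in\{1,\frac12,\dots,\theta\}$, define
$$A^\nu_{a,\lambda}=\{(i,x)\in\pi^\nu:\ a(i)=a,\ S_i\ge\theta,\ \sigma_i\ge\lambda\}.$$
The conditions on $i$ select an initial segment of the cells of $a$. By (B.2), every such set $A$ has the form $\{(i,x):x\ge\tau_A(i)\}$, where $\tau_A(i)$ is a grid value or $\infty$.

### B.3 Exact samples from proposals

**Lemma B.2.** *Let $\nu$ belong to a $\theta$-reliable set. From a block of $B$ rounds of $\pi^\nu$, the principal can with high probability produce $\lceil\lambda B/16\rceil$ independent draws from $\mu_a$, censored outside $A^\nu_{a,\lambda}$.*

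Precisely, if the block is extended by fictitious independent rounds, the draws are exactly i.i.d. With high probability no fictitious round is used.

*Proof.* Let $i$ be the last cell of $a$ with $S_i\ge\theta$ and $\sigma_i\ge\lambda$. If there is none, the claim is trivial. Let $\mathcal D$ be the set of points before the location of $i$.

In one round, let $Z$ be the point of label $a$ if it is eligible and lies in a cell $\le i$. Let $U$ be the earliest eligible point of the other labels if that point lies in $\mathcal D$. Otherwise set the respective variable to $\infty$. The variables $Z$ and $U$ are independent, and the proposal reveals the earlier one. Reliability, Lemma B.1(c) and $K/M\le\theta/\Lambda$ give
$$\Pr(U=\infty)\ge\lambda/2,\qquad\Pr(\text{no eligible point in }\mathcal D)\ge\theta/2.$$

Write $>$ for "later". To produce one draw, start with a pointer $p=-\infty$ and read rounds until one has $\min(Z,U)>p$. If $Z\le U$ in that round, output $Z$. Otherwise set $p\gets U$ and repeat.

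In a round that is not skipped, $Z$ and $U$ are independent and each is conditioned to exceed $p$. If the pointer moves, the unseen $Z$ has its original law conditioned to exceed the new pointer. This is also the law of its replacement.

The procedure therefore has the same law as the following one. Draw a single $Z$. Independently draw a chain $-\infty=U_0<U_1<\cdots$, where $U_{k+1}$ is $U$ conditioned to exceed $U_k$. Output $Z$ once the chain reaches or passes it. So the output has the law of $Z$, which determines the censored draw.

Let $\xi$ be the number of rounds read. Given the chain, a pointer $U_k<\infty$ is used with probability $\Pr(Z>U_k)$. The mean wait there is $1/(\Pr(Z>U_k)\Pr(U>U_k))$. Hence
$$\mathbb E\xi\le\mathbb E\sum_{k:\,U_k<\infty}\frac1{\Pr(U>U_k\mid U_k)}=\frac1{\Pr(U=\infty)}\le\frac2\lambda .$$
For the equality, view the chain as the successive records in independent copies of $U$. Both sides count the expected number of copies up to the first $\infty$.

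Any round with no eligible point in $\mathcal D$ ends the procedure. So $\xi=O(L/\theta)$ with high probability. By a Chernoff bound for the truncated times, $N=\lceil\lambda B/16\rceil$ draws take at most $4N/\lambda+O(L^2/\theta)$ rounds with high probability. This is at most $B$ because $\theta B\ge\Lambda^2$. ∎

### B.4 The mechanism

Suppose an event $R$ has frequency $\hat p$ among $N$ independent draws from $\mu_a$. A model $\nu$ *passes the test* for $R$ if $|\sqrt{\nu(R)}-\sqrt{\hat p}|\le C\sqrt{L/N}$. For a suitable absolute $C$, Bernstein's inequality shows that $\mu$ passes with high probability. If $\nu$ and $\nu'$ both pass, then
$$|\delta(R)|\lesssim\sqrt{\nu(R)/N}+1/N.\tag{B.3}$$

A *box* is the product of an interval of one label's cells and an interval of $x$-values. Dyadic intervals refer to the consecutive numbering of that label's own cells.

> **Algorithm 2: Model elimination**
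>
> **Initial batch.** Build the cells. Make each label the only eligible one for $B$ further rounds. Let $\mathcal C$ be the set of models that pass the resulting tests for all boxes. For an interval $I$ of one label's cells, let $w(I)$ be its observed frequency plus $1/M$.
>
> **Phases.** For $\theta=1,\frac12,\dots$, while $\theta\ge\theta_*$, fix the families $\mathcal F_{a,\lambda}=\{A^\nu_{a,\lambda}:\nu\in\mathcal C\}$. To *sample* a member, apply Lemma B.2 to a model that generated it.
> 1. For every $(a,\lambda)$, sample the $J=1/\theta$ sets $A_1,\dots,A_J$ given by Lemma B.3. Test each box $R$ on the pooled draws from those $A_j$ that contain it, if any. Delete the models that fail.
> 2. Pick any remaining model $\bar\nu$. For every $(a,\lambda)$, sample a set $A_0\in\mathcal F_{a,\lambda}$ that maximizes $\bar\nu(A_0)$. Test the complement of $A_0$, and delete the models that fail.
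>
> In the remaining rounds, play $\pi^\nu$ for any $\nu\in\mathcal C$.

For one label, the weights of the dyadic intervals sum to $\lesssim1$. Every $\nu\in\mathcal C$ gives the cells of $I$ probability $\lesssim w(I)$. Put $\tau_A(I)=\max_{i\in I}\tau_A(i)$.

**Lemma B.3.** *There are $A_1,\dots,A_J\in\mathcal F_{a,\lambda}$ such that every $A\in\mathcal F_{a,\lambda}$ satisfies*
$$\sum_{I\text{ dyadic}}\frac{w(I)}{1+k_A(I)}\lesssim\frac1J,\qquad\text{where }k_A(I)=\#\{j:\tau_{A_j}(I)\le\tau_A(I)\}.$$

*Proof.* The family is finite. For distributions $p,q$ on it, let
$$p_A(I)=\Pr_{A'\sim p}\big(\tau_{A'}(I)\le\tau_A(I)\big),\qquad\phi(p,q)=\mathbb E_{A\sim q}\sum_I\frac{w(I)}{1+Jp_A(I)}.$$
The function $\phi$ is continuous, convex in $p$ and linear in $q$. For $A\sim q$, the variable $q_A(I)$ stochastically dominates a uniform variable on $[0,1]$. Thus
$$\phi(q,q)\le\sum_Iw(I)\int_0^1\frac{dt}{1+Jt}\lesssim\frac1J.$$
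By the minimax theorem, a single $p$ has $\phi(p,q)\lesssim1/J$ for all $q$.

Draw $A_1,\dots,A_J$ independently from $p$. There are only polynomially many pairs $(I,\tau_A(I))$. By Chernoff and union bounds, with positive probability $k_A(I)\ge Jp_A(I)/2-O(L)$ for all of them. Then $1+Jp_A(I)\lesssim1+k_A(I)$. ∎

Put $\eta=\theta/(\Lambda K)=M\theta/B$. Since $\theta\ge\theta_*$, we have $1/M\le\eta$.

**Lemma B.4.** *Let $\nu,\nu'$ survive phase $\theta$. Let $A\in\mathcal F_{a,\lambda}$ and $\zeta=\eta/\lambda$.*

*(a) There are numbers $N_i$, indexed by the cells of $a$, with $\sum_i1/N_i\lesssim\zeta$. Every box $R\subseteq A$ inside cell $i$ satisfies (B.3) with $N=N_i$.*

*(b) Every box $R\subseteq A$ has $|\delta(R)|\lesssim\zeta$.*

*(c) If $P$ is the part of $A$ in an initial segment of the cells, then*
$$|\delta(P)|\lesssim\sqrt{\nu(P)(1-\nu(P))\,\zeta}+\zeta.$$

*Proof.* A box $R\subseteq A$ over a dyadic interval $I$ lies in at least $k_A(I)$ of the sets $A_j$. It was also tested on $B$ initial draws. The better of the two tests gives (B.3) with $N(I)=\lambda B(1+k_A(I))$. By Lemma B.3,
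$$\sum_I\frac{w(I)}{N(I)}\lesssim\frac\theta{\lambda B}=\frac\zeta M\le\zeta^2.$$
Since $w\ge1/M$, this proves (a). It also gives $\nu(R)/N(I)\lesssim\zeta^2$ and $1/N(I)\lesssim\zeta$. Splitting a general interval into $O(L)$ dyadic ones proves (b).

Suppose that $G$ lies in a member of $\mathcal F_{a,\lambda}$ and meets each cell in an interval of $x$-values. By (a) and Cauchy–Schwarz,
$$|\delta(G)|\lesssim\sqrt{\nu(G)\zeta}+\zeta.\tag{B.4}$$
This does not use step 2, so it also holds with $\bar\nu$ in place of $\nu'$. Taking $G=P$ proves (c) when $\nu(P)\le\frac12$.

Otherwise let $s=1-\nu(P)$ and $s_0=1-\nu(A_0)$. The sets $A\setminus A_0$ and $A_0\setminus A$ qualify for (B.4). Their $\nu$-probabilities are at most $s_0$ and $s$. Since $\bar\nu(A)\le\bar\nu(A_0)$,
$$s_0-s\le\nu(A)-\nu(A_0)\lesssim\sqrt{(s+s_0)\zeta}+\zeta.$$
Hence $s_0\lesssim s+\zeta$. Now write
$$\delta(P)=\delta(A_0)+\delta(P\setminus A_0)-\delta(A_0\setminus P).$$
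Bound the first term by the test in step 2, using $1/(\lambda B)\le\zeta$. Bound the other two by (B.4). Each is $\lesssim\sqrt{s\zeta}+\zeta$ in absolute value. ∎

### B.5 Comparing two surviving models

**Lemma B.5.** *Let $\nu,\nu'$ survive phase $\theta$. Then*

*(a) $\rho_i\le\frac14$ at every cell with $S_i\ge\theta/2$;*

*(b) $|V_{\nu'}(\pi^\nu)-V_\nu(\pi^\nu)|\lesssim\theta$.*

*Part (a) also holds after the initial batch, with $\theta=2$.*

*Proof.* Let $i_0$ be the first cell that is not $\theta$-shallow, or $n+1$ if there is none. Let $\varepsilon=K\eta=\theta/\Lambda$. For $i<i_0$ put $h_i=u_i/S_i^{a(i)}$, so that $S_{i+1}=(1-h_i)S_i$. Then
$$\sum_a(1-S_{i_0}^a)\le\sum_{i<i_0}h_i\le1+\ln(1/\theta)\lesssim1.\tag{B.5}$$

**Step 1: cells up to $i_0$.** Fix $i\le i_0$ and a label $a$. Let $\lambda$ be the largest level not exceeding $\max(\theta,\sigma_i^a)$. The accepted pairs of label $a$ before $i$ form an initial part of $A^\nu_{a,\lambda}$. Since $\sigma_i^a\le2\lambda$, Lemma B.4(c) gives
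$$\sigma_i^a|\Delta_i^a|\lesssim\sqrt{(1-S_i^a)S_i\eta}+\eta.$$
Sum over $a$ using Cauchy–Schwarz and (B.5):
$$\sum_a\sigma_i^a|\Delta_i^a|\lesssim\sqrt{\varepsilon S_i}+\varepsilon.\tag{B.6}$$
If also $S_i\ge\theta/2$, dividing by $S_i$ gives
$$\rho_i\lesssim\sqrt{\varepsilon/S_i}\lesssim\Lambda^{-1/2}.\tag{B.7}$$

**Step 2: cells after $i_0$.** Let $i>i_0$ and $S_i\ge\theta/2$. Put $v_a=1-S_i^a/S_{i_0}^a$. Then $\prod_a(1-v_a)\ge\frac12$, so $v_a\le\frac12$ and $\sum_av_a\le1$.

The cells of $a$ from $i_0$ onward have $\nu$-probability at most $S_{i_0}^a$, and $S_{i_0}^a\ge\theta/2\ge1/M$. By the initial tests and Lemma B.1(a), there are $\lesssim MS_{i_0}^a$ such cells.

Apply the initial tests to the accepted part of each cell of $a$ in $[i_0,i)$. These parts have total $\nu$-probability $v_aS_{i_0}^a$. Cauchy–Schwarz and $M/B=1/(\Lambda K)$ give
$$|\Delta_i^a-\Delta_{i_0}^a|\lesssim S_{i_0}^a\Big(\sqrt{\frac{v_a}{\Lambda K}}+\frac1{\Lambda K}\Big).$$
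Summing the relative errors gives $\rho_i\lesssim\rho_{i_0}+\Lambda^{-1/2}$. Together with (B.7), this proves (a) for large $C_0$.

For $\theta=2$ we have $i_0=1$ and $\rho_1=0$. Only the present step is then needed, and it uses only the initial tests.

**Step 3: an exact expansion.** Let $W_i=S_i^{-1}\sum_{j\ge i}\sigma_jg_j\in[0,1]$, with $W_i=0$ if $S_i=0$. For $i<i_0$ and $a=a(i)$,
$$S_i^aW_i=g_i+S_{i+1}^aW_{i+1},\qquad\text{and so}\qquad|W_i-W_{i+1}|\le h_i.$$
Define $\Phi_i=\sum_{j<i}\sigma_j'g_j'+S_i'W_i$. Then $\Phi_1=V_\nu(\pi^\nu)$. Write $\delta g_i=g_i'-g_i$ and $\delta u_i=u_i'-u_i$. The recursion gives $\Phi_{i+1}-\Phi_i=\sigma_i'\beta_i$, where
$$\beta_i=\delta g_i+\Delta_{i+1}^aW_{i+1}-\Delta_i^aW_i.$$
Since $\Delta_{i+1}^a=\Delta_i^a-\delta u_i$,
$$|\beta_i|\le|\delta g_i|+|\delta u_i|+|\Delta_i^a|h_i.\tag{B.8}$$

For each label $b$, let $\Gamma_i^b=\sigma_i^bW_i-Q_i^b$, so that $|\Gamma_i^b|\le\sigma_i^b$. If $b\ne a$, then $\sigma_i^bW_i$ and $Q_i^b$ both decrease by $g_i\prod_{c\notin\{a,b\}}S_i^c$ from $i$ to $i+1$. So $\Delta_i^b\Gamma_i^b$ does not change. For the label $a$ itself, $\sigma_i^a$ and $Q_i^a$ do not change, and substitution gives
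$$\sigma_i\beta_i=\sigma_i\delta g_i-Q_i\delta u_i+\Delta_{i+1}^a\Gamma_{i+1}^a-\Delta_i^a\Gamma_i^a.$$
Summing over $i<i_0$, we obtain
$$
\begin{aligned}
V_{\nu'}(\pi^\nu)-V_\nu(\pi^\nu)={}&\underbrace{\sum_{i<i_0}(\sigma_i\delta g_i-Q_i\delta u_i)}_{\text{linear}}+\underbrace{\sum_{i<i_0}(\sigma_i'-\sigma_i)\beta_i}_{\text{quadratic}}\\
&+\underbrace{\sum_a\Delta_{i_0}^a\Gamma_{i_0}^a+V_{\nu'}(\pi^\nu)-\Phi_{i_0}}_{\text{boundary}}.
\end{aligned}
$$

**Step 4: the linear term.** Fix a label $a$ and put $r_i=Q_i^a/\sigma_i^a\in[0,1]$ for $i<i_0$. Suppose $i+1<i_0$. If $a(i)=a$, then $r_{i+1}=r_i$. Otherwise $r_i=g_i/S_i^{a(i)}+(1-h_i)r_{i+1}$. In both cases $|r_i-r_{i+1}|\le h_i$. By (B.5), the total variation of $r$ is $\lesssim1$.

Among the shallow cells of $a$, let those with $r_i\le s$ form $m(s)$ maximal intervals. Every interval after the first requires a crossing of $s$. So $\int_0^1m(s)\,ds$ is at most $1$ plus the total variation of $r$, which is $\lesssim1$.

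By (B.2), label $a$ contributes
$$\sum_{i,x}\sigma_i(x-r_i)_+\,\delta(i,x)=\int_0^1\!\!\int_0^1\delta\big(\{(i,x):\sigma_i>t,\ r_i\le s<x\}\big)\,ds\,dt,$$
where $i$ ranges over the shallow cells of $a$. Since $\sigma_i$ is nonincreasing along these cells, the set in the integrand is a disjoint union of at most $m(s)$ boxes. They lie in $A^\nu_{a,\lambda}$ for the largest level $\lambda\le\max(t,\theta)$.

By Lemma B.4(b), the contribution has absolute value
$$\lesssim\int_0^1m(s)\,ds\int_0^1\frac{\eta\,dt}{\max(t,\theta)}\lesssim\eta.$$
Over all labels, the linear term is $\lesssim\varepsilon$ in absolute value.

**Step 5: the quadratic term.** For a shallow cell $i$, choose the level with $\lambda\le\sigma_i<2\lambda$. Take $N_i$ from Lemma B.4(a) for $A^\nu_{a(i),\lambda}$. Summing over labels and levels gives $\sum_{i<i_0}\sigma_i/N_i\lesssim\varepsilon$. Since $g_i=\int_0^1\nu\{(i,x)\in\pi^\nu:x>s\}\,ds$, the same lemma gives
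$$|\delta g_i|+|\delta u_i|\lesssim\sqrt{u_i/N_i}+1/N_i.$$
As $\rho_i\le\frac14$, we have $|\sigma_i'-\sigma_i|\le2\rho_i\sigma_i$. Also $\sigma_iu_i=S_ih_i$ and $\sigma_i|\Delta_i^{a(i)}|\le S_i\rho_i$. Thus (B.7) and (B.8) yield
$$|(\sigma_i'-\sigma_i)\beta_i|\lesssim\sqrt{\varepsilon h_i}\sqrt{\sigma_i/N_i}+\sigma_i/N_i+\varepsilon h_i.$$
By Cauchy–Schwarz and (B.5), the sum is $\lesssim\varepsilon$.

**Step 6: the boundary term.** It is zero if $i_0=n+1$. Otherwise $S_{i_0}<\theta$, and (B.6) gives $\sum_a|\Delta_{i_0}^a\Gamma_{i_0}^a|\lesssim\theta$.

For $a=a(i_0-1)$, the quantities $\sigma^a$ and $\sigma'^{\,a}$ are the same at $i_0$ as at the shallow cell $i_0-1$. Hence $\sigma_{i_0}'^{\,a}\le2\sigma_{i_0}^a$, and
$$|V_{\nu'}(\pi^\nu)-\Phi_{i_0}|\le S_{i_0}'\le2S_{i_0}+2\sigma_{i_0}^a|\Delta_{i_0}^a|\lesssim\theta.$$
This proves (b). ∎

### B.6 The regret

With high probability the initial set $\mathcal C$ contains $\mu$, and it is $1$-reliable by Lemma B.5(a). Suppose $\mathcal C$ is $\theta$-reliable at the start of phase $\theta$. Then Lemma B.2 applies to every block of that phase, so $\mu$ survives with high probability. Lemma B.5(a) makes the new set $\theta/2$-reliable. This completes the induction.

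For any $\nu$ that survives phase $\theta$, we have $V_\nu(\pi^\mu)\le V_\nu(\pi^\nu)$. Therefore
$$V_\mu(\pi^\mu)-V_\mu(\pi^\nu)\le\big[V_\mu(\pi^\mu)-V_\nu(\pi^\mu)\big]+\big[V_\nu(\pi^\nu)-V_\mu(\pi^\nu)\big]\lesssim\theta,$$
by Lemma B.5(b) applied in both directions. Lemma B.1(b) then gives $\mathrm{OPT}-V(\pi^\nu)\lesssim\theta$.

For $\theta<1$, the policies played in phase $\theta$ come from survivors of phase $2\theta$. So every round of phase $\theta$ costs $\lesssim\theta$, and this is trivial for $\theta=1$. There are at most $L$ phases, and phase $\theta$ has at most $KL(1/\theta+1)B$ rounds. The initial batch has $K(M+B)$ rounds. Each round after the last phase costs $\lesssim\theta_*$. Hence
$$\mathrm{Reg}(T)\lesssim KB+T\theta_*=\Lambda(K^2M+TK/M)\le3\Lambda K^{3/2}\sqrt T.\qquad∎$$

## C Proof of Theorem 4.2

Again assume $T\ge\max(2,K)$. We first make the agent's preferences strict by a known margin.

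For a point $z=(a,x,y)$, let $\bar y$ be the largest power of $1-1/T$ not exceeding $y$, and let $\bar x=\lfloor Tx\rfloor/T$. List the pairs $(\bar x,a)$ by decreasing $\bar x$ and then by label. Let $j(z)\in\{0,\dots,K(T+1)-1\}$ be the position in this list. Define
$$v(z)=\bar y\Big(1-\frac{j(z)}{KT(T+1)}\Big).$$
Accept an eligible proposal with probability $v(z)/y\in[1-2/T,1]$. Record it whether or not it is discarded, and treat ineligible proposals as no proposal.

The agent's expected immediate utility is now $v(z)$. This ranks points by $\bar y$, then by $\bar x$, then by label. Complete the ranking by $(y,x)$, which only orders points of the same label.

Under any eligible set, the old winner has the largest $\bar y$. The new winner's $\bar x$ is therefore at least the old winner's. So the new ranking lowers $\mathrm{OPT}$ by at most $1/T$.

Any two eligible solutions in a round differ in $v$ by at least $y_{\min}/(4T^3)$. Each also beats abstention by that much.

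Run Algorithm 2 for the new ranking. It consists of the initial batch and two batches per phase, and the sets in a batch are fixed at its start. After each batch, repeat its last set for
$$D=\big\lceil T_\gamma\ln(8T_\gamma T^3/y_{\min})\big\rceil$$
rounds and ignore the proposals made in them.

No proposal then affects the next $D$ eligible sets. Its effect on the agent's discounted future utility is at most $\gamma^DT_\gamma\le y_{\min}/(8T^3)$. This is below the margin, so he always proposes the earliest eligible point. The analysis of Appendix B applies.

Discarding and reranking cost at most $3$ in total. A waiting round in phase $\theta$ costs at most $\min(1,CL^C\theta)$. Over $\theta=1,\frac12,\dots$ these bounds sum to $O(\log L)$. So waiting adds $O(D\log\log T)$. ∎

## D Proof of Theorem 4.3

We reveal all past utilities to the principal, which can only help her.

**Part 1.** Solution 1 is $(\frac12,1)$. Solution 2 has $Y_2=\frac12$ and $X_2\sim\mathrm{Bernoulli}(\frac12\pm\epsilon)$, where $\epsilon=1/(8\sqrt T)$. Making solution 1 eligible costs $\epsilon$ under the plus sign. Excluding it costs at least $\epsilon$ under the minus sign. By Pinsker's inequality, the two laws of the history are within total variation $\frac12$. The average regret is therefore at least $\epsilon T/4$.

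For the other parts, split $[\frac34,1]$ into $20T^2$ equal intervals. Let $H$ be the union of a uniformly random half of them, fixed for all rounds. The history reveals the membership of at most $2T$ intervals.

**Part 2.** Let $X_1$ and $Y_1$ be independent and uniform on $[0,1]$ and $[\frac34,1]$. Let $X_2=\mathbf 1\{Y_1\in H\}$ and $Y_2=\frac12$. For every $H$ we have $f(\tau)=(1-\tau^2+\tau)/2$. So (4.1) holds with $\tau^*=c_1=c_2=\frac12$, and (4.2) holds with $L_1=y_{\min}=\frac14$. Rejecting exactly the points with $y\in H$ earns $\frac34$.

Given the history, the next round is within total variation $O(1/T)$ of one in which $X_2$ is an independent fair bit. There, every eligible set earns at most $\mathbb E\max(X_1,\frac12)=\frac58$. So some $H$ gives regret at least $T/8-O(1)$.

The same holds for any discount factor below $\frac15$. Such an agent values the entire future at less than his immediate margin of $\frac14$.

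**Part 3.** With equal probabilities, solution 1 is $(\frac12,\mathrm{Unif}(H))$ or $(1,\frac12)$. Independently and with equal probabilities, solution 2 is $(\frac12,\mathrm{Unif}([\frac34,1]\setminus H))$ or $(0,\frac14)$. The label-free set $(\{\frac12\}\times H)\cup\{(1,\frac12)\}$ earns $\frac34$.

Given the history, the next round is within total variation $O(1/T)$ of one in which both uniform variables are independent and uniform on $[\frac34,1]$. Suppose a label-free set contains a fraction $q$ of $\{\frac12\}\times[\frac34,1]$. Conditioning on the two cases for solution 1, it earns at most
$$\frac14\Big(q+\frac{(1-q)q}2\Big)+\frac12\Big(1-\frac q4\Big)=\frac12+\frac q4-\frac{q^2}8\le\frac58$$
in such a round. Again some $H$ gives regret at least $T/8-O(1)$. ∎

## E Proof of Theorem 4.4

We use the confidence schedule of Auer and Ortner (2010). Start with the thresholds $j/\lceil T^{1/4}\rceil$ in $[0,1]$. Call $f(\tau^*)-f(\tau)$ the *gap* of $\tau$. By (4.1), the best grid threshold has gap $O(T^{-1/2})$.

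Run a phase for each $\Delta=1,\frac12,\dots$ with $u:=T\Delta^2\ge1$. In the phase:

1. Play each surviving threshold $\lceil\Delta^{-2}\ln(2u)\rceil$ times.
2. Repeat the last threshold for $D$ rounds, ignoring the proposals.
3. Delete the thresholds whose average reward is more than $4\Delta$ below the largest average.

After the last phase, play any survivor.

For a myopic agent take $D=0$. Otherwise take $D=\lceil T_\gamma\ln(2T_\gamma/\epsilon)\rceil$ with $\epsilon=\min(L_1/T,y_{\min})$. As in Appendix C, the agent then gives up less than $\epsilon$ of immediate utility. By (4.2), he proposes an eligible solution whenever he has one, and its $x$ is within $1/T$ of the myopic choice. This observation is due to HMRS.

Call a phase *accurate* if all its averages are within $2\Delta$ of $f$. By Hoeffding's inequality, each average violates this with probability at most $u^{-2}$.

Suppose all earlier phases were accurate. Then the best grid threshold survives, and every survivor has gap $O(\Delta)$. By (4.1), there are $O(1+T^{1/4}\sqrt\Delta)=O(u^{1/4})$ survivors. The phase therefore costs
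$$O\big(u^{1/4}\ln(2u)/\Delta+D\Delta\big)=O\big(\sqrt T\,u^{-1/4}\ln(2u)+D\Delta\big).$$

The phase is the first inaccurate one with probability $O(u^{-7/4})$. In that case all later rounds cost $O(T\Delta)=O(\sqrt{Tu})$ in total, because the set of survivors only shrinks. This contributes $O(\sqrt T\,u^{-5/4})$ in expectation.

The values of $u$ are at least $1$ and form a geometric sequence. So all these costs sum to $O(\sqrt T+D)$. If every phase is accurate, the final survivor has gap $O(T^{-1/2})$. The agent's deviations cost at most $1$ in total. ∎
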